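# Lifetime of the uncondensed phase in the diluted spherical 3-spin model: nucleation on stars and on loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a strongly diluted graph the spherical $p$-spin model condenses at equilibrium, so the uncondensed solution of its cavity equations can at best describe a metastable state. We ask how long this state lives.

We answer for $p=3$, with $\pm J$ couplings on a random hypergraph of mean degree $K$, where $\log N\ll K\le N^{o(1)}$, at every temperature above the dynamical transition. Langevin dynamics is started from the Gibbs measure restricted to uncondensed configurations. We prove that it takes a time $e^{(c(T)+o(1))K}$ to gather on large spins an excess mass equal to any large fixed multiple of $K$, and we compute $c(T)$.

The exponent is set by two effects that the large-degree cavity equations discard: the non-Gaussian tails of the messages, and the loops. It has a kink at a temperature $T_*$. Below $T_*$ the relevant saddle is a single spin dressed by all its neighbours. Above $T_*$ it sits on two interactions that share two spins.

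## I. INTRODUCTION

In a spherical model the $N$ real spins obey a single constraint, $\sum_i\sigma_i^2=N$. This makes the fully connected $p$-spin model solvable [2,3], but it also allows one spin to be as large as $\sqrt N$. If each spin takes part in only $K$ interactions, the couplings must be of order $K^{-1/2}$. Putting all the mass on one interaction then gains an energy of order $K^{-1/2}N^{p/2}$. For $p\ge3$ and $K\ll N^{p-2}$ this is more than extensive, and the system condenses.

This pathology was noted for sparse graphs in [4]. Energy comparisons of the same kind fix the dilution used in simulations [5] and locate the condensed regime of random lasers [6]. On the rigorous side, the order of the norm of a sparse random tensor is now known [7,8], and so is the effect of localized configurations on the universality of the free energy [9,10]. These results concern equilibrium.

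Gradenigo, Angelini, Leuzzi and Ricci-Tersenghi [1] derived cavity equations for the diluted model, and restricted themselves to dilutions at which it does not condense. Their derivation, however, only needs $K$ to be large. It returns the same solution deep inside the condensed regime. This raises a question that does not seem to have been asked: *for how long does the system stay in the state described by that solution, and can the cavity equations predict this time?*

We answer it for $p=3$ and $\pm J$ couplings, above the dynamical temperature $T_d$, when $\log N\ll K\le N^{o(1)}$. Started in restricted equilibrium, the system remains uncondensed for a time exponential in $K$, and we find the exact exponent. In particular, any number of interactions in this range gives a superpolynomial lifetime, whereas the equilibrium criterion asks for order $N^2$ interactions. The exponent is less than half of the barrier for condensing on a single coupling. The cavity equations do predict it, but only if the messages are not expanded in the couplings and the shortest loops are kept.

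Several ideas are borrowed. The nucleation picture is Langer's [11], and bottleneck bounds for spherical spin glasses appear in [12]. That slowly evolving measures are in local equilibrium is the principle behind [13]. The recursion through which $T_d$ enters is the reconstruction recursion of [14]. Our relaxation estimates on trees follow [15,16], and the last step is a weak Poincaré inequality in the sense of [17].

The paper is arranged as follows. Sec. II obtains the barrier from the cavity equations and states the theorems. Sec. III proves the lower bound on the lifetime and Sec. IV the upper bound. The supporting estimates and the solution of the variational problem are in the Appendices.

## II. CAVITY EQUATIONS BEYOND THE GAUSSIAN ANSATZ

### A. The diluted model and its dynamics

Each triple $a$ of sites carries an independent Poisson number of interactions, with mean $\pi=K/\binom{N-1}{2}$. We call the interactions edges and denote their set by $E$. Each edge has an independent symmetric coupling $J_a=\pm J$, with $J^2=3/(2K)$, in agreement with the normalization of [1]. The energy is $-H$, where
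$$H(\sigma)=\sum_{a\in E}J_a\sigma_a,\qquad \sigma_a=\prod_{i\in a}\sigma_i .$$
Let $d\sigma$ be the uniform probability measure on $\{|\sigma|^2=N\}$. The weight of a set $\Gamma$ is $Z(\Gamma)=\int_\Gamma e^{\beta H}d\sigma$, and $\mu$ is the Gibbs measure. Langevin dynamics has generator $\Delta+\beta\nabla H\cdot\nabla$ on the sphere, and Dirichlet form $\mathcal E(f)=\mu(|\nabla f|^2)$. We put
$$\kappa=\tfrac32\beta^2,\qquad \lambda=1+\kappa,\qquad s=\frac1{\beta J}=\sqrt{K/\kappa},$$
and assume throughout that $\kappa$ is fixed and
$$0<\kappa<4,\qquad K/\log N\to\infty,\qquad K=N^{o(1)}. \tag{1}$$
The first condition says $T>T_d=\sqrt{3/8}$.

Let $|\sigma|_{(1)}\ge|\sigma|_{(2)}\ge\cdots$ be the ordered absolute values of the spins. For a large constant $A$, define an envelope and the mass in excess of it:
$$h_k=A\sqrt{\log(eN/k)},\qquad W(\sigma)=\sum_k\big(|\sigma|_{(k)}-h_k\big)_+^2 .$$
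The function $\sqrt W$ is 1-Lipschitz. Write $\Omega_w=\{W\le w\}$ and $Z_0=Z(\Omega_0)$. The set $\Omega_0$ consists of the configurations whose empirical distribution has sub-Gaussian tails, and it fills almost all of the sphere. We start the dynamics from $\mu(\,\cdot\mid\Omega_0)$ and study
$$\tau(w)=\inf\{t:W(\sigma(t))\ge w\}.$$

### B. The cavity potential of a large spin

This subsection motivates the result and fixes notation. The proofs do not rely on its heuristics.

In the paramagnetic solution of [1], the variable-to-function messages are standard Gaussians and the Lagrange multiplier equals $\lambda$. For $p=3$ the function-to-variable message can then be computed without expanding in $J$. If $g,g'$ are independent standard Gaussians and $\sigma_i=sx$ with $|x|<1$, then
$$\mathbb E\,e^{\beta J\sigma_igg'}=(1-x^2)^{-1/2}. \tag{2}$$
Multiplying $K$ such factors by $e^{-\lambda\sigma_i^2/2}$ gives $e^{-s^2U(x)}$, where
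$$U(x)=\frac\lambda2x^2+\frac\kappa2\log(1-x^2)=\frac{x^2}2-\kappa\sum_{n\ge2}\frac{x^{2n}}{2n}.$$
The Gaussian ansatz keeps only $x^2/2$. The full potential has a maximum at $x_\star=\lambda^{-1/2}$, of height
$$b_{\rm star}=\tfrac12\big[1-\kappa\log(1+1/\kappa)\big].$$
Beyond it, one spin runs away together with its $2K$ neighbours.

Large spins can also help each other. The graph contains about $K^2$ pairs of edges of the form $\{1,2,3\},\{1,2,4\}$, which we call *loops*. On a loop the potential is
$$F(x)=\sum_{i=1}^4U(x_i)-x_1x_2(x_3+x_4),\qquad x\in[0,1)^4,$$
and its barrier is
$$b=\min_{x\ge0,\ x\ne0}\ \ \max_{0\le t<1/\max_i x_i}F(tx). \tag{3}$$
Let $b_{\rm loop}$ be the same min–max restricted to directions $(x,x,z,z)$.

### C. The lifetime

Probabilities below refer jointly to the disorder, the initial condition and the noise.

**Theorem 1.** *Assume (1). There are $A_0$ and $M_0$, depending only on $\kappa$, such that the following holds for all fixed $A\ge A_0$ and $M\ge M_0$.*

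*(a) In probability,*
$$\frac1K\log\tau(MK)\longrightarrow\frac b\kappa .$$

*(b) Fix $0<\alpha<2/3$ and $\varepsilon>0$. With probability tending to one,*
$$\frac b\kappa-\varepsilon\le\frac1K\log\tau(N^\alpha)\le\frac{b_{\rm star}}\kappa+\varepsilon,$$
*and the energy per spin stays within $\varepsilon$ of its cavity value $-\beta/2$ until time $\tau(N^\alpha)$.*

**Theorem 2.** *We have $b=\min(b_{\rm star},b_{\rm loop})<1/4$. There is $\kappa_*\in[1,2)$ such that $b=b_{\rm loop}<b_{\rm star}$ for $\kappa<\kappa_*$, and $b=b_{\rm star}$ for $\kappa\ge\kappa_*$. The function $b$ is not differentiable at $\kappa_*$.*

For $\kappa_*\le\kappa<4$ the bounds in (b) therefore match, and both times are
$$\exp\Big\{\frac K2\Big[\frac1\kappa-\log\Big(1+\frac1\kappa\Big)+o(1)\Big]\Big\}.$$
A numerical evaluation, not used in the proofs, gives $\kappa_*\approx1.11$, that is $T_*\approx1.16$. For comparison, one edge with Gaussian marginals has barrier $\max_t(\frac32t^2-t^3)=\frac12$.

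Theorem 2 is proved in Appendix C. From now on "whp" means with probability tending to one over the disorder. Constants $C_0$ depend only on $\kappa$, while $C,c$ may depend on all fixed parameters. By (1), powers of $N$ are $e^{o(K)}$.

## III. LOWER BOUND ON THE LIFETIME

### A. The graph and the bulk

Put $\ell=K^{1/100}$. An overline denotes an average over sites. The next two lemmas are proved in Appendices A and B.

**Lemma 1.** *For every fixed $r$, whp:*

- *(G1) All degrees are $(1+o(1))K$.*
- *(G2) Any $n\le r$ edges cover at least $2n$ sites. Around all but $N^{o(1)}$ sites, the ball of radius $r$ is a hypertree.*
- *(G3) For every set $B$ of at most $\sqrt N$ sites, at most $2|B|$ edges have two or more sites in $B$.*
- *(G4) For every $z\in[0,\ell^2]^N$,*
$$\frac1N\sum_i\Big|\frac1K\sum_{\{i,j,k\}\in E}z_jz_k-\bar z^{\,2}\Big|\le K^{-1/5}.$$

By (G2), no edge is repeated, two sites share at most two edges, and a ball of bounded radius contains at most one cycle.

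Let $m(\sigma)$ be the largest $k$ with $|\sigma|_{(k)}>h_k/2$, or $0$ if there is none. Let $S_0(\sigma)$ be the set of the $m$ largest spins. Let $H_S$ be the part of $H$ due to the edges meeting $S$.

**Lemma 2.** *Fix $0<\alpha<2/3$. There is a sequence $\delta_N\to0$, with $\delta_N\ge N^{-1/2}$, with the following property. Call $\sigma$ typical if*
$$|H/N-\beta/2|,\qquad |H_{S_0}|/N,\qquad |\sigma_{S_0}|^2/N,$$
*and the Kolmogorov distance of its empirical distribution from the standard Gaussian are all at most $\delta_N$. Whp $Z_0\ge e^{\beta^2N/4-o(N)}$, and the atypical part of $\Omega_{2N^\alpha}$ has weight at most $e^{-\sqrt N}Z_0$.*

Weights control hitting times as follows. For a closed set $\Gamma$, let $\Gamma'$ be its $1/N$-neighbourhood. Then, for fixed disorder,
$$\mathbb P(\Gamma\text{ is hit by time }t)\le C(1+tN^2)\,Z(\Gamma')/Z_0. \tag{4}$$
Indeed, the Lyons–Zheng decomposition [18] and Doob's inequality give $\mathbb E\sup_{r\le t}|\phi(\sigma(r))-\phi(\sigma(0))|^2\le Ct\,\mathcal E(\phi)$ for the stationary process and Lipschitz $\phi$. Apply this to $\phi=(1-N\operatorname{dist}(\cdot,\Gamma))_+$ and divide by $\mu(\Omega_0)$.

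### B. Removing a set of spins

For a set $S$ of sites we use the coordinates
$$\sigma=(y,\rho\,\omega),\qquad y=\sigma_S,\qquad \rho=\sqrt{1-|y|^2/N},\qquad |\omega|^2=N.$$
In them $d\sigma=c_S\,\rho^{N-|S|-2}dy\,d\omega$. We call a set of fixed $\omega$ a *fibre*. On a fibre $|\nabla_yf|\le\rho^{-1}|\nabla f|$.

**Lemma 3.** *Let $\delta'_N\to0$ and $|S|\le\delta'_NN$. Let $O_S$ be the set of $\omega$ with $|\omega|_{(k)}\le h_k$ for all $k$ and $|H(0,\omega)/N-\beta/2|\le\delta_N'$. There is a probability measure $\varpi_S$, depending only on the edges that miss $S$, such that for $\omega\in O_S$ and $|y|^2\le\delta_N'N$,*
$$Z_0^{-1}e^{\beta(H-H_S)}d\sigma\le e^{-(\lambda-o(1))|y|^2/2+C_0|S|}\,dy\,\varpi_S(d\omega). \tag{5}$$

*Proof.* If $y\in[-1,1]^S$ and $\omega\in O_S$, then $\sigma\in\Omega_0$. The average of $H_S$ over this cube is zero, so Jensen's inequality gives
$$Z_0\ge c_Se^{-C_0|S|}\int_{O_S}e^{\beta H(0,\omega)}d\omega .$$
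Take $\varpi_S\propto e^{\beta H(0,\omega)}1_{O_S}d\omega$. Since $H-H_S=\rho^3H(0,\omega)$, the remaining factor is
$$\rho^{N-|S|-2}e^{\beta(\rho^3-1)H(0,\omega)}=e^{-(1+\kappa+o(1))|y|^2/2}.\qquad\blacksquare$$

With a suitable $\delta_N'$, the lemma applies to every typical $\sigma\in\Omega_{MK}$ and every $S\supset S_0(\sigma)$ with $|S\setminus S_0|=O(K)$. The remaining spins lie below $h_k/2$, we have $\rho\to1$, and the extra sites change $H_S$ by $N^{o(1)}$.

The edges meeting $S$ will be averaged with the Poisson formula $\mathbb E\prod_{a\in E}w_a=\exp[\pi\sum_a(\langle w_a\rangle_\pm-1)]$. Here the sum runs over all triples, and $\langle\cdot\rangle_\pm$ averages over the sign of the coupling. From $\cosh u-1\le u^2e^{|u|}/2$ we get, for $|t|\le2\beta$ and $|v_i|\le\theta s$,
$$\cosh(tJv_iv_jv_k)-1\le\tfrac12t^2J^2v_i^2\,\big(v_j^2e^{\theta v_j^2}\big)\big(v_k^2e^{\theta v_k^2}\big). \tag{6}$$
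Note that $\pi J^2=(3+o(1))/N^2$.

Fix $M$, a small $\theta>0$, and $\sigma\in\Omega_{MK}$. Let $I$ consist of the four largest spins and all those with $|\sigma_i|>\theta s$. Let $B=\{i:|\sigma_i|>2h_1\}\subset S_0$. Then $|\sigma_B|^2\le4W$ and $|I|\le C$. Call a triple *regular* if it misses $I$ and has at most one site in $B$.

Put $\zeta_j=\sigma_j^2e^{\theta\sigma_j^2}$ off $B$, and $\zeta_j=\sigma_j^2$ on $B$. All but at most $W$ indices satisfy $|\sigma|_{(k)}\le h_k+1$. Hence, for $\theta$ small in terms of $A$,
$$\sum_j\zeta_j\le(1+C_A\theta)N,\qquad\sum_j\zeta_j^3\le C_AN, \tag{7}$$
where $C_A$ depends only on $A$. For $S\supset B$, Eqs. (6) and (7) give
$$\mathbb E\exp\Big(\beta\sum_{a\in E\text{ regular},\ a\cap S\ne\emptyset}J_a\sigma_a\Big)\le\exp\Big((1+C_A\theta)\frac\kappa2|\sigma_{S\setminus I}|^2\Big). \tag{8}$$
The irregular edges obey the deterministic bounds
$$\beta J\sum_{a\text{ irregular},\ a\cap I=\emptyset}|\sigma_a|\le2\theta|\sigma_B|^2,\qquad \beta J\sum_{a\text{ irregular}}|\sigma_a|\le CK\log N. \tag{9}$$
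In the first sum, each term is at most $\theta$ times the square of the second largest spin of the edge. Applying (G3) to the level sets of $\sigma_B$ bounds the sum of these squares by $2|\sigma_B|^2$. For the second sum, the edges at one site of $I$ contribute at most $C(Kh_1^2+W)$.

### C. The four largest spins

The next lemma explains why four variables suffice.

**Lemma 4.** *Let $|I|\le C$, and let $E'$ be a set of edges that all meet $I$. Then $E'$ covers at least $2|E'|$ sites. Moreover, if the sites carry weights $x_1\ge x_2\ge\dots\ge0$, then*
$$\sum_{a\in E'}\prod_{i\in a}x_i\le x_1x_2(x_3+x_4)+\frac{x_1}2\sum_{k\ge5}x_k^2 .$$

*Proof.* Take a minimal subfamily of $n$ edges covering $v<2n$ sites. By minimality $v\ge2n-2$, and each edge has at most one site of degree one. Thus $\sum(\deg-2)_+\le3n-2v+n\le4$, and all degrees are at most $6$. So $n\le6|I|$, contradicting (G2).

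By Hall's theorem we can now choose disjoint pairs $a^*\subset a$, one for each edge. An edge with $1\notin a^*$ contributes at most $x_1\prod_{i\in a^*}x_i$. Let $\chi(t)=x_2t-t^2/2$, which is nonnegative and increasing on $[0,x_2]$.

Suppose first that $\{1,2\}$ is not one of the pairs. The pairs $\{1,j\}$ and $\{2,k\}$, when present, contribute at most $x_1x_2x_j$ and $x_1x_2x_k$. Using $x_px_q\le(x_p^2+x_q^2)/2$ for the other pairs, the total is at most $x_1[\chi(x_3)+\chi(x_4)+\frac12\sum_{l\ge3}x_l^2]$. This is the claim.

If $\{1,2\}$ is a pair, its edge contributes at most $x_1x_2x_3$. A pair $\{3,k\}$ contributes at most $x_1x_2x_k$. So all the other edges give at most $x_1[\chi(x_4)+\frac12\sum_{l\ge4}x_l^2]$, and the claim follows again. ∎

Let $x(\sigma)=(|\sigma|_{(1)},\dots,|\sigma|_{(4)})/s$, and let
$$\mathcal D=\{x\in[0,1)^4:\max_{0\le t\le1}F(tx)<b\}$$
be the well of $F$. Appendix C shows that $\overline{\mathcal D}\subset[0,x_\star]^4$, that $F\ge0$ on $\overline{\mathcal D}$, and that $F=b$ on the relative boundary $\partial\mathcal D$. It also provides $c_0=c_0(\kappa)\in(0,\frac12)$ such that, for ordered $x$ in a neighbourhood of $\overline{\mathcal D}$,
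$$U(t)-x_1t^2/2\ge c_0t^2\qquad(0\le t\le x_4). \tag{10}$$
Thus, inside the well, every further large spin has a positive net cost.

### D. The weight of the bottleneck

Let $\Gamma$ be the set of $\sigma\in\Omega_{M_0K}$ with $x(\sigma)\in\overline{\mathcal D}$, such that either $x(\sigma)\in\partial\mathcal D$ or $W=M_0K$.

**Proposition 1.** *If $A$ and $M_0$ are large in terms of $\kappa$, then for every $\varepsilon>0$ and every fixed $M$, whp*
$$Z(\Gamma')\le e^{-(b-\varepsilon)s^2}Z_0,\qquad Z(\Omega_{MK})\le e^{CK\log N}Z_0 .$$

*Proof.* By Lemma 2 we need only consider typical $\sigma$. Take $\varepsilon<c_0/2$, then $\theta$ small, then a constant $L$ large.

Let $\sigma\in\Gamma'\subset\Omega_{2M_0K}$. Call a triple meeting $I$ *quiet* if it has one site in $I$ and its other two spins are at most $L$ in absolute value. Otherwise call it *loud*. Let $E'$ be the set of loud edges, $n=|E'|$, and let $S$ be the union of $S_0$, $I$ and the sites of $E'$. We split the integral according to the label $(I,S_0,E')$.

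Let $Q$ be the sum of $\sigma_i^2$ over $S$, omitting the four largest spins. Then
$$Q\ge W-4s^2,\qquad Q\ge(m-4)h_m^2/4,\qquad Q\ge L^2(n-|I|), \tag{11}$$
where the middle bound is omitted if $m=0$. For the last bound, let $Y$ consist of $I$ and the sites of $E'$ with $|\sigma_j|>L$. Every loud edge has two sites in $Y$, so Lemma 4 gives $2n\le|Y|+n$.

By Lemma 4, the loud edges contribute at most $s^2x_1x_2(x_3+x_4)+x_1Q/2$ to $\beta H$.

For $i\in I$ put $w_i=(1-\sigma_i^2/s^2)^{-1/2}\ge1$. By (G1), the Boltzmann factor of the quiet edges at $i$ is at most
$$w_i^{(1+o(1))K}\prod_{a\ni i\text{ quiet}}\big(e^{\beta J_a\sigma_a}/w_i\big).$$
The product has expectation $\exp[\pi\sum_{\{j,k\}}(\cosh(\sigma_i\sigma_j\sigma_k/s)/w_i-1)]$, where the sum runs over quiet triples. The empirical distribution of $\sigma$ is nearly Gaussian. So by (2) this exponent is at most $K[1-\mathbb P(|g|\le L)^2+o(1)]$. For large $L$, its sum over $i\in I$ is below $\varepsilon s^2/2$.

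Insert these deterministic bounds, Eq. (5), and the first bound in (9). Then fix the label, the edges missing $S$, and $\sigma$, and average over the remaining edges. Loud, quiet and regular triples are disjoint classes, hence independent. The presence of $E'$ gives a factor at most $\pi^n$, and the regular triples give (8).

Use $\kappa t^2/2\le-\frac\kappa2\log(1-t^2)$ on $S\setminus I$, and then (10). For small $\theta$, the averaged integrand with respect to $dy\,\varpi_S(d\omega)$ is at most
$$\pi^n\exp\big[-s^2F(x(\sigma))-c_0Q+\varepsilon(s^2+Q)+C_0|S|\big].$$

Split the remaining term $c_0Q/2$ into four equal parts. If $M_0$ is large, the first bound in (11) gives $s^2F+c_0Q/8\ge(b-o(1))s^2$ on all of $\Gamma'$. Two more parts are bounded by the other inequalities in (11). The last part makes the integral over $y$ at most $(2s)^4C_0^{|S|}$, and $|S|\le m+2n+|I|$.

There are $N^C$ choices of $I$ and $\binom Nm$ choices of $S_0$, and $\sum_{|E'|=n}\pi^n\le(|I|K)^n/n!$. The total is therefore at most
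$$N^Ce^{-(b-2\varepsilon)s^2}\sum_m\binom NmC_0^me^{-c_0mh_m^2/32}\ \sum_n\frac{\big(C_0|I|_{\max}Ke^{-c_0L^2/8}\big)^n}{n!},$$
where the $m=0$ term equals $1$. The first sum is bounded if $A\ge A_0(\kappa)$. The second is at most $e^{\varepsilon s^2}$ for large $L$. Markov's inequality proves the first claim, since $\varepsilon$ is arbitrary.

For the second claim take $S=S_0\cup I$, and bound all irregular edges by (9). Eqs. (5) and (8) give the integrand $\exp(-|y|^2/4+C_0|S|+CK\log N)$. Integrate and sum over $I$ and $S_0$ as before. ∎

On $\Omega_0$ we have $x(\sigma)=o(1)$. So for $M\ge M_0$ the trajectory hits $\Gamma$ no later than $\tau(MK)\le\tau(N^\alpha)$. Proposition 1 and Eq. (4) prove both lower bounds in Theorem 1.

## IV. UPPER BOUND ON THE LIFETIME

Let $w=MK$ or $w=N^\alpha$, and put
$$\Omega'=\{W<w,\ |H/N-\beta/2|<2\delta_N\}.$$
We show that a very slow mode of the dynamics in $\Omega'$ would have to solve the cavity equations. The solution then supplies an escape route with the barrier of Sec. II.

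### A. Loops and blocks

Loops are too rare to be controlled by averages over sites, so we expose some of them last. Colour each edge red or blue with a fair coin. Let $\mathcal P$ be the set of triples sharing exactly two sites with some red edge. Let $E^+$ be the set of blue edges in $\mathcal P$, let $E^-=E\setminus E^+$, and write $H=H^-+H^+$ accordingly.

Given $E^-$ with its colours, $E^+$ is a Poisson process on $\mathcal P$ of intensity $\pi/2$. Each of its edges belongs to a loop, so $|E^+|=N^{o(1)}$ by (G2). Put
$$\lambda(\sigma)=1+3\beta H^-(\sigma)/N,$$
which equals $\lambda+o(1)$ on $\Omega'$.

Let $\hat\sigma$ be $\sigma$ with its coordinates clipped to $[-\ell,\ell]$. For $r\ge1$, let $\Lambda$ be the set of sites at distance less than $r$ from $i$ in $E^-$. The *block measure* $\mathsf P_i^r$ on $[-\ell,\ell]^\Lambda$ has density proportional to
$$\exp\big[-\lambda(\sigma)|y|^2/2+\beta H^-(y,\hat\sigma_{\Lambda^c})\big].$$
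Let $\eta_i^r$ be its marginal density at $i$. With $\varphi$ the standard Gaussian density and $R\ge2$ fixed, put
$$d_i=\int(1+y^2)\,|\eta_i^R(y)-\varphi(y)|\,dy.$$

Call $i$ *tame* if all spins within distance $R+1$ of $i$ are at most $\ell$ in absolute value. Call it *good* if it is tame and $\sum_{j\sim i}d_j\le\delta K$. Distances and neighbours are taken in $E^-$, so these notions depend only on $\sigma$ and $E^-$. A *good loop* consists of an edge of $E^+$ and a red edge sharing two sites, with all four sites good. Finally, call a site *plain* if its ball of radius $2R+2$ in $E$ is a hypertree.

We use two local facts, proved in Appendix D.

**Lemma 5.** *(a) Let $\sigma\in\Omega'$ and $|\Lambda|=N^{o(1)}$, with $|\sigma_k|\le\ell$ on $\Lambda$ and its neighbours. On the fibre through $\sigma$ associated with $\Lambda$, for $\max_k|y_k|\le K$, the density of $\mu$ is proportional to*
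$$\exp\big[-\lambda(\sigma)|y|^2/2+\beta H(y,\sigma_{\Lambda^c})+O(N^{-c})\big].$$

*(b) Consider a hypertree of bounded depth, with degrees at most $2K$ and spins in $[-\ell,\ell]$. For $|\lambda'|\le C$ and arbitrary fields $g$, the measure with density proportional to $\exp[-\lambda'|y|^2/2+g\cdot y+\beta\sum_aJ_ay_a]$ has Poincaré constant at most $e^{C\ell^6}=e^{o(K)}$.*

### B. Slow modes solve the cavity equations

**Lemma 6.** *Given $\delta>0$, take $R$ large. Suppose $f\in C_c^\infty(\Omega')$ is nonzero and $\mathcal E(f)\le e^{-bs^2}\mu(f^2)$. Let $\nu=f^2\mu/\mu(f^2)$. For large $N$, with $\nu$-probability at least $3/4$, at least $99\%$ of the sites are good.*

*Proof.* *Local equilibrium.* Fix $1\le r\le R$. Let $\Pi_i$ resample the block of $i$ from $\mathsf P_i^r$, staying on the same fibre. We claim that
$$\frac1N\sum_i\sup_{|G|\le1}|\nu(G)-\nu(\Pi_iG)|\le K^{-1}. \tag{12}$$

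Let $i$ be plain, and consider a fibre containing a point of $\Omega'$ at which $i$ is tame. Let $\mu_\omega$ be $\mu$ conditioned on this fibre and on the box $[-\ell,\ell]^\Lambda$. By Lemma 5(a), the density of $\mu_\omega$ is within a factor $1+O(N^{-c})$ of that of $\mathsf P_i^r$, computed at any point of the box. Also
$$\mu_\omega\big(|f^2-\mu_\omega(f^2)|\big)\le3\sqrt{\operatorname{Var}_{\mu_\omega}(f)\,\mu_\omega(f^2)}.$$
Apply Lemma 5(b), integrate over $\omega$, and use Cauchy–Schwarz. The $i$-th term of (12) is then at most $C\nu(i\text{ not tame})+CN^{-c}+e^{-cK}$.

On $\Omega'$, the fraction of spins exceeding $\ell$ is at most $e^{1-(\ell-1)^2/A^2}+N^{\alpha-1}$. Balls have size $K^{O(1)}$. So the fraction of sites that are not tame, or not plain, is smaller than any power of $1/K$. This proves (12).

*The spherical constraint.* Let $m_i^r$ and $t_i^r$ be the first two moments of $\eta_i^r$, and put $m_i^0=\hat\sigma_i$, $t_i^0=\hat\sigma_i^2$. On $\Omega'$ we have $\overline{\hat\sigma^2}=1-o(1)$ and $\overline{\hat\sigma^4}\le C$. By (12),
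$$\nu\Big(\frac1N\sum_i\int y^4\eta_i^r(y)\,dy\Big)\le C. \tag{13}$$

Let $X=\overline{\hat\sigma^2}-\overline{t^r}$. Resampling at a tame site $i$ changes $\lambda(\sigma)$ and the clipped outer spins by $O(N^{-c})$. It therefore changes $t_i^r$ by $O(N^{-c})$. The same holds for $X$, since only $N^{o(1)}$ sites are near $i$. Hence $\Pi_i[(\hat\sigma_i^2-t_i^r)X]=O(N^{-c})$. Averaging over $i$ and using (12) gives $\nu(X^2)\to0$. So $\overline{t^r}\to1$ in $\nu$-probability.

*The recursion.* Let $i$ be plain and $0\le r<R$. Then $\eta_i^{r+1}(y)$ is proportional to $e^{-\lambda(\sigma)y^2/2}$ times one factor $\langle e^{\beta J_ayy_jy_k}\rangle$ for each edge $a=\{i,j,k\}$. Here $y_j,y_k$ are independent, with their laws in the subtrees of depth $r$. For $r=0$ they are frozen. For $r\ge1$ these laws agree with $\eta_j^r,\eta_k^r$ up to a factor $e^{\pm2\beta J\ell^3}$, since only the branch through $a$ is missing.

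A second-order expansion gives, on $[-\ell,\ell]$,
$$\log\eta_i^{r+1}(y)=\text{const}+g_iy-\tfrac12(\lambda(\sigma)-V_i)y^2+O(J\ell^9),$$
for some field $g_i$, with
$$V_i=\frac\kappa K\sum_{\{i,j,k\}\in E}\big[t_j^rt_k^r-(m_j^rm_k^r)^2\big].$$

Choose $\sigma$ from $\nu$ and $i$ uniformly. Suppose $\overline{(m^r)^2}\to q_r$ in probability; this holds for $r=0$ with $q_0=1$. By (G4), $\lambda(\sigma)-V_i\to1+\kappa q_r^2$. The fields $g_i$ are tight, since a diverging field would force a diverging fourth moment, contrary to (13). So the truncation is negligible, and $\eta_i^{r+1}$ is asymptotically Gaussian with variance $(1+\kappa q_r^2)^{-1}$.

Eq. (13) gives uniform integrability. Together with $\overline{t^{r+1}}\to1$, this yields
$$\overline{(m^{r+1})^2}\to q_{r+1}=\frac{\kappa q_r^2}{1+\kappa q_r^2}.$$
For $\kappa<4$ this map has no positive fixed point, so $q_r\downarrow0$.

The mean total variation distance from $\eta_i^R$ to $\varphi$ is thus at most $C\sqrt{q_R}+o(1)$. By (13), $\nu(\bar d)\le Cq_R^{1/4}+o(1)$, with $C$ independent of $R$. Markov's inequality and (G1) finish the proof. ∎

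### C. The escape route

**Lemma 7.** *Given $\varepsilon$ and $M$, take $\delta$ small. For every fixed $R\ge2$, large $N$, and $f\in C_c^\infty(\Omega')$:*

*(a) if $w=MK$, then for each loop, $\mu(f^2;\text{the loop is good})\le e^{(b+\varepsilon)s^2}\mathcal E(f)$;*

*(b) if $w=N^\alpha$, then for each plain site $i$, $\mu(f^2;i\text{ is good})\le e^{(b_{\rm star}+\varepsilon)s^2}\mathcal E(f)$.*

*Proof.* (a) Call the four sites of the loop roots, and let $\Lambda$ be the set of sites within distance $R$ of them. By (G2), removing the two edges of the loop leaves four disjoint hypertrees, and no other edge of $E^+$ is nearby.

Work on a fibre through a point $\sigma\in\Omega'$ at which the loop is good. Restrict the non-root spins to $[-\ell,\ell]$, and use the density of Lemma 5(a) without its error term. This changes integrals by a factor $1+o(1)$. From now on $y\in\mathbb R^4$ denotes the root spins.

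Let $\mathsf P_y$ be the conditional law of the other spins. The marginal density of the roots is proportional to
$$\Phi(y)=\exp\Big[-\tfrac12\lambda(\sigma)|y|^2+\beta\sum_{a\in\text{loop}}J_ay_a+\sum_{i=1}^4\psi_i(y_i)\Big].$$
Here $\psi_i(y_i)=\sum\log\langle e^{\beta J_ay_iy_jy_k}\rangle$, summed over the other edges $a=\{i,j,k\}$ at $i$. As in Lemma 6, the laws of $y_j,y_k$ agree with $\eta_j^R,\eta_k^R$ up to a factor $1+o(1)$.

Take a minimizing direction in (3), with largest coordinate $1$. Give its coordinates signs that make both loop terms nonnegative, and call the result $\xi$. We move the roots along $y+t\xi$, with $y\in[-\ell,\ell]^4$ and $0\le t\le Ds$. The constant $D$ is chosen so that $W>MK$ at the end of the path.

Let $\psi_*(x)=\min\{-\frac12\log(1-x^2),\,2\lambda D^2/\kappa\}$, where the first entry is $+\infty$ for $|x|\ge1$. For any $\varepsilon'>0$, if $\delta$ is small then
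$$\psi_i(sx)\ge K(\psi_*(x)-\varepsilon')\qquad(|x|\le D+1). \tag{14}$$
To see this, use (2) and Dini's theorem to choose $L$ with $\log\mathbb E[e^{xgg'};|g|,|g'|\le L]\ge\psi_*(x)-\varepsilon'/4$ on this interval. An edge with $d_j,d_k\le\sqrt\delta$ then contributes at least $\psi_*(x)-\varepsilon'/2$. There are at most $\sqrt\delta K$ other edges. By Jensen's inequality each contributes at least $-C(1+d_j+d_k)$, so together they contribute at least $-C\sqrt\delta K$. With (G1) this proves (14).

Along the path, either no coordinate reaches the cap in $\psi_*$, and then $F\le b$ applies, or the cap outweighs the whole quadratic term. Also $|\log\Phi(y)|\le CKJ\ell^3=o(K)$ on the initial box. Choosing $\varepsilon'$ small, we obtain
$$\Phi(y)\le e^{(b+\varepsilon/2)s^2}\,\Phi(y+t\xi). \tag{15}$$

Given the roots, the branches are independent. Each is a product of two trees, perturbed by a factor $e^{\pm C\ell^2}$. So $\mathsf P_y$ has Poincaré constant $e^{o(K)}$ along the path. Put $\bar f(y)=\mathsf P_y(f)$. Its derivative in $y_i$ is $\mathsf P_y(\partial_if)$ plus the covariance of $f$ with the field on $i$, which is bounded by $K$. Thus $|\nabla\bar f|^2\le e^{o(K)}\mathsf P_y(|\nabla f|^2)$, and
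$$\mathsf P_y(f^2)\le2\,\mathsf P_{y+Ds\xi}(f^2)+e^{o(K)}\Big[\mathsf P_y(|\nabla f|^2)+\int_0^{Ds}\mathsf P_{y+t\xi}(|\nabla f|^2)\,dt\Big]. \tag{16}$$
The first term on the right vanishes. Multiply by $\Phi(y)$, use (15), and integrate over the initial box and over the fibres. Translations preserve $dy$, so (a) follows.

(b) Repeat the argument with the single root $i$, with $\xi=1$ and $D=\lambda+2$. Then (15) holds with $b_{\rm star}$ in place of $b$. It remains to bound the first term on the right of (16), in which $\sigma_i\ge(\lambda+1)s$.

Pick an edge $a=\{i,j,k\}$. Move $(\sigma_j,\sigma_k)$ by $(t,t\operatorname{sgn}J_a)$ along the fibre, for $|t|\le2N^{\alpha/2}$. In the exact logarithmic density, the edge $a$ contributes $2\sigma_i/s$ to the second derivative in $t$. The other edges inside $\Lambda$ are affine in $t$. The terms containing $\rho$ contribute $-2\lambda+o(1)$.

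The logarithmic density is therefore convex on this segment, so it is nondecreasing in one of the two directions. At both ends $f=0$. Cauchy–Schwarz along the segment bounds $f^2$ times the density at the starting point by $CN$ times the integral of $|\nabla f|^2$ against the density. After integrating over starting points, the remaining term costs only an additional factor $N^C$. ∎

### D. End of the proof of Theorem 1

Let $\mathcal X$ be the set of $\sigma\in\Omega_{MK}$ at which at least $99\%$ of the sites are good but no loop is good. Appendix E shows that whp
$$Z(\mathcal X)\le e^{-cK^2}Z(\Omega_{MK}). \tag{17}$$

For $w=MK$, every $f\in C_c^\infty(\Omega')$ satisfies
$$\mu(f^2)\le\gamma^{-1}\mathcal E(f)+4\mu(f^2;\mathcal X),\qquad\gamma=e^{-(b+2\varepsilon)s^2}. \tag{18}$$
This is trivial if $\mathcal E(f)>e^{-bs^2}\mu(f^2)$ or $\nu(\mathcal X)\ge1/4$. Otherwise Lemma 6 gives a good loop with $\nu$-probability at least $1/2$, and we sum Lemma 7(a) over loops. The inequality extends to $H_0^1(\Omega')$.

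Let $f_t\in[0,1]$ be the evolution of $1_{\Omega_0}$ under the semigroup killed outside $\Omega'$. Since $\frac d{dt}\mu(f_t^2)=-2\mathcal E(f_t)$, Eq. (18) gives $\mu(f_t^2)\le e^{-2\gamma t}\mu(\Omega_0)+4\mu(\mathcal X)$. The probability of staying in $\Omega'$ up to time $t$ is $\mu(f_t)/\mu(\Omega_0)$. By Cauchy–Schwarz its square is at most
$$\frac{Z(\Omega')}{Z_0}\Big(e^{-2\gamma t}+4\frac{Z(\mathcal X)}{Z_0}\Big).$$
At $t=N^2/\gamma$ this tends to zero, by (17), Proposition 1 and $K\gg\log N$.

For $w=N^\alpha$, Lemmas 6 and 7(b) give (18) with $b_{\rm star}$ in place of $b$ and without the last term. Since $Z(\Omega')/Z_0\le e^{CN}$, the process again leaves $\Omega'$ by time $N^2/\gamma$.

Finally, apply (4) to $\{W\le N^\alpha,\ |H/N-\beta/2|\ge2\delta_N\}$. Because $|\nabla H|\le N^{1+o(1)}$, its $1/N$-neighbourhood is atypical. By Lemma 2, the probability of hitting it within time $e^{CK}$ tends to zero. So $\Omega'$ is left through $\{W=w\}$. This proves both upper bounds and the statement about the energy. ∎

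## V. CONCLUSIONS

For the $\pm J$ spherical 3-spin model, under (1) and starting from restricted equilibrium, we have shown that:

- the paramagnetic cavity solution describes a metastable state whose lifetime is exponential in the degree;
- the exponent is determined by the unexpanded message (2), and is less than half of the Gaussian single-edge value;
- for $T>T_*$ it is set by about $K^2$ loops, which are invisible in the thermodynamics;
- for $T_d<T\le T_*$ a generic site suffices, and the excess mass reaches $N^\alpha$, $\alpha<2/3$, on the same exponential time scale.

We have not followed the droplet up to an extensive mass. Nor have we treated $T\le T_d$, Gaussian couplings, or degrees that are fixed powers of $N$. The mechanism found here is specific to $p=3$: for $p\ge4$ the analogue of (2) diverges at every $x\ne0$.

## Appendix A: Properties of the random graph

(G1) is the Poisson tail bound, since $K\gg\log N$.

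For (G2), the expected number of families of $n$ edges on at most $2n-1$ sites is $O(N^{2n-1}\pi^n)=N^{-1+o(1)}$. The expected number of cycles of bounded length is $K^{O(1)}$, and by (G1) so is the size of a ball.

For (G3), take a set of $t$ sites. The number of edges with two sites in it is Poisson with mean at most $CKt^2/N$. It exceeds $2t$ with probability at most $(CKt/N)^{2t}$. The union bound gives $\sum_{t\le\sqrt N}(CK^2t/N)^t\to0$.

For (G4), fix $z$ and signs $\epsilon_i$, and consider $\sum_{a\in E}\sum_{i\in a}\epsilon_i\prod_{j\in a\setminus i}z_j$. This is a Poisson sum of total intensity $NK/3$, with terms bounded by $3\ell^4$. Its mean is $K\bar z^{\,2}\sum_i\epsilon_i+O(K\ell^4)$. By Bernstein's inequality, a deviation of $NK^{4/5}/2$ has probability at most $\exp(-cNK^{3/5}\ell^{-8})$. This beats the $e^{CN\log K}$ choices of the signs and of $z$ on a grid of mesh $1/K$. Rounding to the grid changes the left side of (G4) by $O(\ell^2/K)$. ∎

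## Appendix B: Free energy of the uncondensed phase

### 1. Volumes

Write $\sigma=\sqrt Ng/|g|$ with $g$ a standard Gaussian vector. Outside probability $e^{-cN}$ we have $|g|^2\ge N/2$. For $A\ge8$, the event $|\sigma|_{(k)}>h_k/2$ then forces $|g|_{(k)}^2>8\log(eN/k)$. This has probability at most $(eN/k)^{-3k}$.

Hence $\Omega_0$ has volume $1-o(1)$, and $\{m\ge\epsilon N\}$ has exponentially small volume for each $\epsilon>0$. By the Dvoretzky–Kiefer–Wolfowitz inequality and the concentration of $|g|$, the same holds for the set where the Kolmogorov distance exceeds $\epsilon$.

### 2. Lower bound on $Z_0$

We use the following known consequence of the Crisanti–Sommers formula [19,20]. For the Gaussian spherical model with covariance $Nq^3/2$, $q=\sigma\cdot\sigma'/N$, one has $N^{-1}\log Z\to\beta^2/4$ provided that $\beta^2q^3/2+q+\log(1-q)\le0$ on $[0,1)$. This condition holds for $\kappa<4$, since the derivative of the left side is $\kappa q^2-q/(1-q)\le0$.

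By rotation invariance, the mean Gibbs probability of $\Omega_0$ in that model equals its volume. With Gaussian concentration we get $\mathbb E\log Z(\Omega_0)=\beta^2N/4+o(N)$. The terms with repeated indices have variance $O(1)$ on $\Omega_0$. So the same holds for the Hamiltonian $\sum_ag_a\sigma_a$, with independent Gaussian $g_a$ of variance $\pi J^2$.

Now interpolate, as in [21], using Poisson intensity $t\pi$ and Gaussian variance $(1-t)\pi J^2$. Let $X_a=\beta J\sigma_a$, and let $\langle\cdot\rangle$ be the Gibbs average on $\Omega_0$. Then
$$\frac d{dt}\mathbb E\log Z(\Omega_0)=\frac\pi2\sum_a\mathbb E\Big[\log\big(\langle e^{X_a}\rangle\langle e^{-X_a}\rangle\big)-\operatorname{Var}X_a\Big].$$
With an independent copy $X'$, we have $\langle e^X\rangle\langle e^{-X}\rangle=\langle\cosh(X-X')\rangle\ge1+\operatorname{Var}X$. So the derivative is at least $-\frac\pi4\sum_a\mathbb E\langle X_a^4\rangle\ge-CN/K$.

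One edge changes $\log Z_0$ by at most $\beta Jh_1^3$. The Poisson Poincaré inequality therefore bounds its variance by $CN\log^3N$. Thus $Z_0\ge e^{\beta^2N/4-o(N)}$ whp.

### 3. Atypical configurations

For $\sigma\in\Omega_{2N^\alpha}$, clip the $k$-th largest spin at $h_k$. This gives $\sigma=v+z$ with $|z|^2=W$. By (G1),
$$J\sum_{a\in E}|\sigma_a-v_a|\le CJK\sum_i\big(h_1^2|z_i|+|z_i|^3\big)\le N^{o(1)}\big(N^{(1+\alpha)/2}+N^{3\alpha/2}\big)=o(N).$$
So we may evaluate $H$ and $H_{S_0}$ at $v$. Eq. (6), with $\theta=h_1/s\to0$, gives for $|t|\le2\beta$
$$\mathbb Ee^{tH(v)}\le e^{t^2N/4+o(N)},\qquad\mathbb Ee^{\beta H(v)\pm\beta H_{S_0}(v)}\le e^{\beta^2N/4+C_0|v_{S_0}|^2+o(N)}.$$

Fix $\delta>0$. The first bound, with $t$ near $\beta$, shows that $\{|H/N-\beta/2|>\delta\}$ has weight at most $e^{\beta^2N/4-cN}$ whp. With $t=\beta$, it gives the same for the sets of exponentially small volume found above.

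On $\{m<\epsilon N\}$, the mass $|\sigma_{S_0}|^2/N$ is as small as we like when $\epsilon$ is small. The second bound then handles $\{|H_{S_0}|>\delta N\}$. Letting $\delta$ tend to zero slowly proves Lemma 2. ∎

## Appendix C: The variational problem

### 1. The well

Put $u(x)=U'(x)/x=1-\kappa\sum_{n\ge1}x^{2n}$. For $x\ge0$, $x\ne0$, the function $t^{-1}\frac d{dt}F(tx)$ decreases strictly from $|x|^2$ to $-\infty$. So each ray has a unique, nondegenerate maximum. By compactness the minimum in (3) is attained, is positive, and is continuous in $\kappa$.

The direction $(\sqrt2,\sqrt2,1,1)$ and $U(x)<x^2/2$ give $b<1/4$. The direction $(1,0,0,0)$ and $\log(1+1/\kappa)\ge2/(1+2\kappa)$ give $b\le b_{\rm star}\le1/(2+4\kappa)$.

If $x\in\mathcal D$, the maximum along its ray lies beyond $x$. Hence $F\ge0$ and $x\cdot\nabla F\ge0$ on $\overline{\mathcal D}$, and $F=b$ on $\partial\mathcal D$. Let
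$$\Psi(x)=U(x)-\tfrac13xU'(x)=\frac{x^2}6+\kappa\sum_{n\ge2}\Big(\frac13-\frac1{2n}\Big)x^{2n}.$$
On $\mathcal D$ we have $\sum_i\Psi(x_i)=F-\frac13x\cdot\nabla F\le b$. Since $\Psi$ is increasing and $\Psi(x_\star)=b_{\rm star}$, all $x_i\le x_\star$.

For ordered $x$ we also get $x_4^2\le3b/2\le\min\{3/8,\,3/(4+8\kappa)\}$. So for $t\le x_4$,
$$\frac{2U(t)}{t^2}\ge1-\frac{\kappa t^2}{2(1-t^2)}\ge1-\min\Big\{\frac{3\kappa}{10},\frac3{16}\Big\}>x_\star .$$
The last step holds because $1-x_\star$ is concave and increasing in $\kappa$, vanishes at $0$, and exceeds $3/16$ at $\kappa=5/8$. Eq. (10) follows by continuity.

### 2. The minimizers

Let $x$ be a minimizing direction in (3), scaled so that the maximum along its ray is at $t=1$. Ordering the coordinates can only increase the cubic term, so assume $x_1\ge\dots\ge x_4$. Since $\partial_iF\le0$ wherever $x_i=0$, the first-order conditions give $\nabla F(x)=0$.

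If $x_2=0$, then $x$ is the star $(x_\star,0,0,0)$. Otherwise $U'(x_3)=U'(x_4)=x_1x_2>0$, and all coordinates are positive. We show that then $x_1=x_2$ and $x_3=x_4$.

Suppose $x_1>x_2$. Use the local coordinates $P=x_1x_2$ and $Y=1-(1-x_1^2)(1-x_2^2)$. In them
$$F=U(\sqrt Y)+\frac\lambda2P^2+\sum_{i=3,4}\big[U(x_i)-Px_i\big].$$
Criticality gives $Y=x_\star^2$, $\lambda P=x_3+x_4$ and $U'(x_i)=P$ for $i=3,4$. Therefore
$$F=b_{\rm star}+\sum_{i=3,4}\big[U(x_i)-\tfrac12x_iU'(x_i)\big]>b_{\rm star},$$
a contradiction.

So $x_1=x_2=\sqrt y$ for some $y$, and $u(x_1)=x_3+x_4$. Since $u$ is decreasing,
$$y=x_3u(x_3)\ge x_3(x_3+x_4). \tag{C1}$$
The vector $(1,-1,0,0)$ is an eigenvector of the Hessian, orthogonal to the ray. By minimality its eigenvalue $U''(x_1)+u(x_1)$ is nonnegative. This reads
$$\kappa\sum_{n\ge1}(n+1)y^n\le1,\qquad\text{equivalently}\qquad 2y-y^2\le x_\star^2. \tag{C2}$$

If $x_3>x_4$, then $U'(x_3)=U'(x_4)$ gives $1=\kappa\sum_{n\ge1}\sum_{i=0}^{2n}x_3^ix_4^{2n-i}$. But by (C1),
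$$\sum_{i=0}^{2n}x_3^ix_4^{2n-i}\le x_3^{2n-1}(x_3+2nx_4)<(n+1)x_3^{2n-1}(x_3+x_4)\le(n+1)y^n,$$
which contradicts (C2). So every minimizer is the star or has the symmetric form $(\sqrt y,\sqrt y,z,z)$. This proves $b=\min(b_{\rm star},b_{\rm loop})$.

### 3. The transition

At a symmetric minimizer, (C1) gives $z^2\le y/2$ and (C2) gives $u(x_1)\ge1/2$. Hence $z\ge1/4$ and $u(z)\ge3/4$, so $y\ge3/16$. Then (C2) forces $\kappa\le169/87<2$.

At the star, the transverse Hessian has the eigenvalue $1-\sqrt2x_\star$ in the nonnegative direction $(0,\sqrt2,1,1)$. So the star is not a minimizer for $\kappa<1$. By compactness there is thus a largest value $\kappa_*\in[1,2)$ at which a symmetric minimizer exists.

Let $G(y)=-\log(1-y)-y$, so that $\partial_\kappa U(x)=-G(x^2)/2$. As $\kappa$ increases, $b_{\rm star}$ decreases at rate $G(x_\star^2)/2$. The maximum along the ray of a symmetric minimizer decreases at rate $G(y)+G(z^2)$. By (C2), and since $G(t)\le t^2$ for $t\le1/2$,
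$$G(x_\star^2)\ge G(2y-y^2)=2G(y)+y^2>2G(y)+2G(z^2).$$

So wherever a symmetric minimizer exists, the gap $b_{\rm star}-b$ grows at least linearly when $\kappa$ is slightly decreased. The gap is continuous and vanishes for $\kappa\ge\kappa_*$. It is positive just below $\kappa_*$ and cannot have a positive local maximum, so it is positive on all of $(0,\kappa_*)$. Its linear growth to the left of $\kappa_*$ gives the kink. Theorem 2 is proved. ∎

## Appendix D: Local estimates

For Lemma 5(a), the exact logarithmic density on the fibre is
$$(N-|\Lambda|-2)\log\rho+\beta\rho^3H(0,\omega)+\beta H_\Lambda(y,\rho\omega).$$
Here $|y|^2$ and the sum of the absolute values of the terms of $H_\Lambda$ are $N^{o(1)}$. Also $H(0,\omega)=H^-(\sigma)+O(N^{3\alpha/2+o(1)})$. Expanding to first order in $|y|^2/N$ gives the claim.

For Lemma 5(b), we use induction on the depth. We need three standard facts. Poincaré constants tensorize. Changing a logarithmic density by at most $\epsilon$ multiplies the constant by at most $e^{2\epsilon}$. A log-concave law on $[-\ell,\ell]$ has constant at most $\ell^2$.

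Condition on the root spin $y$. The branches are independent, and each is a product of two shallower trees up to a factor $e^{\pm\beta J\ell^3}$. So the conditional Poincaré constant is at most twice that of the previous level.

The field $\mathsf h=\beta\sum J_ay_jy_k$ on the root has conditional variance at most $2\kappa\ell^4$. Hence the logarithm of the root marginal has second derivative $O(\ell^4)$. It differs from a linear function by $O(\ell^6)$, so its Poincaré constant is at most $e^{C\ell^6}$.

The conditional mean $\bar f(y)$ satisfies $\bar f'=\mathbb E_y\partial_yf+\operatorname{Cov}_y(f,\mathsf h)$. Inserting this in $\operatorname{Var}f=\mathbb E\operatorname{Var}_yf+\operatorname{Var}\bar f$ shows that each level multiplies the constant by at most $e^{C\ell^6}$. ∎

## Appendix E: Existence of a good loop

We prove (17). Condition on $E^-$ and its colours, and write $\mathbb E^+$ for the remaining expectation. Whp there are at least $NK/7$ red edges, degrees in $E^-$ are at most $2K$, and two sites share at most two red edges.

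Fix $\sigma\in\Omega_{MK}$ with at least $99\%$ good sites. At least $NK/9$ red edges then have three good sites. Replacing one of their sites by another good site produces at least $cKN^2$ distinct triples of $\mathcal P$. An edge of $E^+$ on any of these makes a good loop. Hence $\mathbb P^+(\sigma\in\mathcal X)\le e^{-cK^2}$.

Let $H^+_{\rm reg}$ be the part of $H^+$ on regular triples. By (9), $\beta|H^+-H^+_{\rm reg}|\le CK\log N$ on $\Omega_{MK}$. Each site lies in at most $CKN$ triples of $\mathcal P$. By (6) and (7), for $|t|\le2\beta$,
$$\log\mathbb E^+e^{tH^+_{\rm reg}}\le C\pi J^2\sum_{a\in\mathcal P}\sum_{j\in a}\zeta_j^3\le CK.$$

Put $Z^-=\int_{\Omega_{MK}}e^{\beta H^-}d\sigma$. The Cauchy–Schwarz and Markov inequalities give, whp,
$$Z(\mathcal X)\le e^{CK\log N-cK^2}Z^-,\qquad\int_{\Omega_{MK}}e^{\beta H^--\beta H^+}d\sigma\le e^{CK\log N}Z^-.$$
By Cauchy–Schwarz again, $(Z^-)^2$ is at most $Z(\Omega_{MK})$ times the last integral. So $Z^-\le e^{CK\log N}Z(\Omega_{MK})$. Since $K\gg\log N$, Eq. (17) follows. ∎
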